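# A SHORT CONVERGENCE PROOF FOR AN INEXACT PROXIMAL METHOD FOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Djafari Rouhani and Mohebbi for an inexact proximal point algorithm for pseudo-monotone quasi-equilibrium problems in uniformly convex and uniformly smooth Banach spaces. The proof rests on one inequality, derived from the three-point identity and used on one set of indices. It needs no preliminary bound on the iterates, no case distinction, and none of the usual lemmas on real recursions. The assumptions are those of the original theorem, including the existence of an equilibrium that is a fixed point of the constraint mapping, together with the condition $\sum_k\alpha_k=\infty$ on the anchoring weights. This condition is used in the original proof but omitted from the printed statement, and we show that it is necessary.

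**Keywords.** Generalized projection; Halpern iteration; Proximal point method; Quasi-equilibrium problem; Three-point identity.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J25.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $E$. Given a bifunction $f:C\times C\to\mathbb R$ and a multivalued mapping $K:C\to2^C$, the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ asks for a point $x^*$ with

$$x^*\in K(x^*)\qquad\text{and}\qquad f(x^*,y)\ge0,\quad\forall y\in K(x^*).$$

The choice $K\equiv C$ gives the equilibrium problem studied by Blum and Oettli [4], whose solution set we denote by $S(f,C)$. With $\mathrm{Fix}(K)=\{x\in C:x\in K(x)\}$, every point of

$$S^*:=\mathrm{Fix}(K)\cap S(f,C)$$

solves $\mathrm{QEP}(f,K)$.

Proximal methods for equilibrium problems were developed by Moudafi [14] in Hilbert spaces and by Iusem and Nasri [9] in Banach spaces. Nilsrakoo [15] proved a strong convergence theorem for common solutions of equilibrium and fixed point problems. Recently, Djafari Rouhani and Mohebbi [7] combined a proximal step with a projection onto a half-space and an inexact anchoring step of Halpern type [8]. Their main result [7, Theorem 3.4] asserts that, if $S^*\neq\emptyset$ and the conditions recalled below hold, the iterates converge strongly to the generalized projection of the anchor onto $S^*$.

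The proof in [7] follows the usual plan for such iterations. It bounds the iterates by induction, estimates the residuals along certain subsequences, and derives a recursion from an inequality of Kohsaka and Takahashi [11]. It then concludes by a lemma of Saejung and Yotkaew [16]. The closest general result known to us is that of Aoyama, Kimura and Kohsaka [3, Theorem 4.1], for a fixed anchor and no errors. Its proof starts from estimates of the same three kinds and then runs a weak compactness argument twice, once with the lemma of Xu [19] and once with that of Maingé [12]. Sipoş [17] follows a similar plan in CAT(0) spaces.

In this paper, two observations shorten the argument. First, we treat the anchoring step by an identity rather than a convexity estimate. This yields a single inequality, (3.6), that does the work of all three estimates. Second, we consider only the steps at which the distance-like function $\phi$ to the expected limit drops by at most a small multiple of the anchoring weight. There are always infinitely many such steps, and they control all the others. On these steps, (3.6) gives boundedness, makes the residuals vanish, and gives the final estimate. Neither the Kohsaka–Takahashi inequality nor the lemmas of Xu, Maingé and Saejung–Yotkaew are invoked.

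Several ingredients are borrowed. Comparing an index with the last exceptional index before it is Maingé's idea [12]. Testing for a decrease proportional to a nonsummable step size is a classical device for recursive inequalities (see [2]). Treating errors that are small relative to the anchoring weight as a perturbation of the anchor is also known (compare [5]). The estimates for the projection and proximal steps, and the identification of weak limits in Lemma 3.4, follow [7] and are proved here in full.

The statement in [7] needs one correction. It omits the condition $\sum_k\alpha_k=\infty$, although its proof requires this condition in order to apply [7, Lemma 3.2]. Example 4.2 shows that the statement is false without it. We include this condition and add no other.

Section 2 collects the notation and the standard facts that we use. Section 3 contains the algorithm, the theorem and its proof. Section 4 gives an application and the counterexample just mentioned.

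## 2. Preliminaries

Unless stated otherwise, $E$ is a uniformly convex and uniformly smooth real Banach space with dual $E^*$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space $E$ is reflexive, and $J$ is a bijection that is uniformly norm-to-norm continuous on bounded sets (see [18]).

Following [1], put $\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2$. Then

$$(\|a\|-\|b\|)^2\le\phi(a,b)\le(\|a\|+\|b\|)^2. \tag{2.1}$$

Expanding both sides verifies the three-point identity (see [6]):

$$\phi(a,c)-\phi(a,b)=\phi(b,c)+2\langle a-b,Jb-Jc\rangle,\qquad a,b,c\in E. \tag{2.2}$$

We use two standard facts from [13], both valid in every smooth and uniformly convex space.

**Proposition 2.1.** *If $\phi(a^k,b^k)\to0$ and one of the sequences $\{a^k\}$, $\{b^k\}$ is bounded, then $\|a^k-b^k\|\to0$.*

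**Proposition 2.2.** *Let $A\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $P_Ax$ on $A$, called the generalized projection of $x$, and*

$$\langle a-P_Ax,\;Jx-JP_Ax\rangle\le0,\qquad\forall a\in A.$$

The conditions imposed on $f$ and $K$ in [7] are the following.

- **B1:** $f(x,x)=0$ for every $x\in C$.
- **B2:** Each function $f(\cdot,y)$ is weakly upper semicontinuous.
- **B3:** Each function $f(x,\cdot)$ is convex and lower semicontinuous.
- **B4** ($\theta$-undermonotonicity): For some $\theta\ge0$, $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$ on $C\times C$.
- **B5** (pseudo-monotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B6:** The values of $K$ are nonempty, closed and convex, and $K$ is quasi $\phi$-nonexpansive and demiclosed.

In B6, *quasi $\phi$-nonexpansive* means that $\mathrm{Fix}(K)\ne\emptyset$ and that every $q\in\mathrm{Fix}(K)$ satisfies

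$$\phi(q,P_{K(x)}x)\le\phi(q,x),\qquad\forall x\in C. \tag{2.3}$$

*Demiclosed* means that $q\in\mathrm{Fix}(K)$ whenever $\{a^k\}\subset C$, $a^k\rightharpoonup q$ and $d(a^k,K(a^k))\to0$.

The next remark ensures that $P_{S^*}$ is defined when $S^*\ne\emptyset$. It is well known (compare [4, 13]), and we include the argument for completeness.

**Remark 2.3.** Under B1–B6, the set $S^*$ is closed and convex.

*Proof.* A point $q\in C$ satisfying (2.3) lies in $\mathrm{Fix}(K)$, as one sees by taking $x=q$. For each $x$, the inequality in (2.3) is a continuous affine constraint on $q$. Hence $\mathrm{Fix}(K)$ is closed and convex.

The set $M=\{q\in C:f(y,q)\le0\ \ \forall y\in C\}$ is closed and convex by B3, and contains $S(f,C)$ by B5. Conversely, let $q\in M$, $y\in C$ and $y_t=(1-t)q+ty$ with $0<t<1$. Then

$$0=f(y_t,y_t)\le(1-t)f(y_t,q)+tf(y_t,y)\le tf(y_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $f(q,y)\ge0$ by B2. Thus $S(f,C)=M$. □

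## 3. Strong convergence

Throughout this section, B1–B6 hold and $S^*\neq\emptyset$. We first recall the method of [7].

**Algorithm 1.**

**1. Initialization:** Choose $x^0\in C$, a sequence $u^k\to u$ in $E$, and a bounded error sequence $\{e^k\}\subset E$. Choose $\alpha_k\in(0,1)$, $\beta_k\in[0,1]$, $\gamma_k\in[\varepsilon,1]$ with $\varepsilon>0$, and a bounded sequence $\{\lambda_k\}\subset(\theta,\infty)$.

**2. Iterative step:** From $x^k$, compute $y^k=P_{K(x^k)}x^k$ and $z^k=P_{H_k}x^k$, where

$$H_k=\Big\{y\in E:\langle y-x^k,Jx^k-Jy^k\rangle\le-\frac{\gamma_k}2\phi(x^k,y^k)\Big\}. \tag{3.1}$$

Determine $w^k\in E$ and then $x^{k+1}\in C$ by

$$Jw^k=\alpha_kJu^k+(1-\alpha_k)\big(\beta_kJz^k+(1-\beta_k)Je^k\big), \tag{3.2}$$

$$f(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0,\qquad\forall y\in C. \tag{3.3}$$

For $q\in\mathrm{Fix}(K)$, (2.2) and (2.3) give

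$$\phi(x^k,y^k)+2\langle q-x^k,Jx^k-Jy^k\rangle=\phi(q,y^k)-\phi(q,x^k)\le0.$$

Since $\gamma_k\le1$, the closed convex set $H_k$ contains $\mathrm{Fix}(K)$, and so $z^k$ is defined. As in [7], the existence of $x^{k+1}$ comes from the following result of Iusem and Nasri [9]. It plays no part in the convergence proof, which applies to any sequences satisfying the relations above.

**Proposition 3.1.** *Under B1–B4, for every $w\in E$ and $\lambda>\theta$ there is exactly one $x\in C$ such that $f(x,y)+\lambda\langle y-x,Jx-Jw\rangle\ge0$ for all $y\in C$.*

We now state the main theorem. Its proof comes after two lemmas.

**Theorem 3.2.** *Let $C$ be a nonempty, closed and convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f$ and $K$ satisfy B1–B6, with $S^*\ne\emptyset$. If*

$$\alpha_k\to0,\qquad\sum_{k=0}^\infty\alpha_k=\infty,\qquad\frac{1-\beta_k}{\alpha_k}\to0,$$

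*then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to $P_{S^*}u$.*

Assume these hypotheses from now on. We merge the error with the anchor by setting

$$t_k=\alpha_k+(1-\alpha_k)(1-\beta_k),\qquad v^k=\frac{\alpha_k}{t_k}Ju^k+\Big(1-\frac{\alpha_k}{t_k}\Big)Je^k,$$

so that (3.2) reads $Jw^k=t_kv^k+(1-t_k)Jz^k$. Since $t_k/\alpha_k\to1$, we have $t_k\to0$ and $v^k\to Ju$ in norm. After discarding finitely many steps, we may assume that $t_k<1$ for all $k$. With $\tau_k=t_k/(1-t_k)\ge\alpha_k$, we then have

$$Jw^k-Jz^k=\tau_k(v^k-Jw^k),\qquad\tau_k\to0,\qquad\sum_k\tau_k=\infty. \tag{3.4}$$

Finally, put

$$p=P_{S^*}u,\qquad s_k=\phi(p,x^k),\qquad D_k=\phi(z^k,x^k)+\phi(w^k,z^k)+\phi(x^{k+1},w^k).$$

**Lemma 3.3.** *For every $k$,*

$$s_{k+1}\le\phi(p,w^k) \tag{3.5}$$

*and*

$$\frac{D_k}{\tau_k}+\phi(p,w^k)\le\frac{s_k-s_{k+1}}{\tau_k}+2\langle w^k-p,\;v^k-Jp\rangle. \tag{3.6}$$

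*Proof.* Apply (2.2) with $a=p$ to each consecutive pair of the points $x^k,z^k,w^k,x^{k+1}$:

$$\begin{aligned}
s_k-\phi(p,z^k)&=\phi(z^k,x^k)+2\langle p-z^k,Jz^k-Jx^k\rangle,\\
\phi(p,z^k)-\phi(p,w^k)&=\phi(w^k,z^k)+2\langle p-w^k,Jw^k-Jz^k\rangle,\\
\phi(p,w^k)-s_{k+1}&=\phi(x^{k+1},w^k)+2\langle p-x^{k+1},Jx^{k+1}-Jw^k\rangle.
\end{aligned}$$

The first pairing is nonnegative by Proposition 2.2, because $p\in H_k$. The third is nonnegative by (3.3) with $y=p$, because $f(x^{k+1},p)\le0$ by B5. In particular, (3.5) holds. Adding the three lines and using (3.4) in the second pairing, we get

$$s_k-s_{k+1}\ge D_k+2\tau_k\langle w^k-p,Jw^k-Jp\rangle-2\tau_k\langle w^k-p,v^k-Jp\rangle.$$

This gives (3.6), since $2\langle w^k-p,Jw^k-Jp\rangle=\phi(p,w^k)+\phi(w^k,p)\ge\phi(p,w^k)$. □

**Lemma 3.4.** *If $D_k\to0$ and $w^k\rightharpoonup q$ along a subsequence, then $q\in S^*$.*

*Proof.* All bounds and limits are taken along the given subsequence. Since $\{w^k\}$ is bounded, Proposition 2.1 gives in turn

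$$x^{k+1}-w^k\to0,\qquad w^k-z^k\to0,\qquad z^k-x^k\to0.$$

Hence $x^k\rightharpoonup q$ and $x^{k+1}\rightharpoonup q$, and $q\in C$ because $C$ is weakly closed. For $y\in C$, (3.3) and the uniform continuity of $J$ on bounded sets yield

$$f(x^{k+1},y)\ge-\lambda_k\|y-x^{k+1}\|\,\|Jx^{k+1}-Jw^k\|\to0. \tag{3.7}$$

Thus $q\in S(f,C)$ by B2.

The points $y^k$ are bounded by (2.3) and (2.1). Since $z^k\in H_k$, (3.1) gives

$$\varepsilon\,\phi(x^k,y^k)\le2\|x^k-z^k\|\,(\|x^k\|+\|y^k\|)\to0.$$

By Proposition 2.1, $d(x^k,K(x^k))\le\|x^k-y^k\|\to0$. Demiclosedness now gives $q\in\mathrm{Fix}(K)$. □

**Proof of Theorem 3.2.** Fix $\delta>0$ and let

$$I=\{k:\ s_k-s_{k+1}\le\delta\tau_k\}.$$

The set $I$ is infinite, since otherwise $\sum_k\tau_k=\infty$ would force $s_k\to-\infty$. At every step outside $I$ we have $s_{k+1}<s_k$. So if $k\ge\min I$ and $j$ is the largest element of $I$ with $j\le k$, then $s_{k+1}\le s_{j+1}\le\phi(p,w^j)$ by (3.5). As $j\to\infty$ when $k\to\infty$, it follows that

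$$\limsup_{k\to\infty}s_k\le L:=\limsup_{k\to\infty,\ k\in I}\phi(p,w^k). \tag{3.8}$$

For $k\in I$, (3.6) gives

$$\frac{D_k}{\tau_k}+\phi(p,w^k)\le\delta+2\langle w^k-p,\;v^k-Jp\rangle. \tag{3.9}$$

The left side is at least $(\|w^k\|-\|p\|)^2$. The right side is at most a constant times $1+\|w^k\|$, because $\{v^k\}$ is bounded. Hence $\{w^k\}_{k\in I}$ is bounded. By (3.9) again, $D_k/\tau_k$ is bounded on $I$, so $D_k\to0$ along $I$.

By reflexivity, there is a subsequence of $I$ along which $\phi(p,w^k)\to L$ and $w^k$ converges weakly to some $q$. Lemma 3.4 shows that $q\in S^*$. Dropping $D_k/\tau_k$ from (3.9) and passing to the limit, we obtain

$$L\le\delta+2\langle q-p,\;Ju-Jp\rangle\le\delta,$$

where the last inequality is Proposition 2.2 for $p=P_{S^*}u$. By (3.8), $\limsup_k s_k\le\delta$ for every $\delta>0$. Therefore $\phi(p,x^k)\to0$, and $x^k\to p$ by Proposition 2.1. □

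**Remark 3.5.** The proof uses uniform smoothness only to get $Ju^k\to Ju$ and the limit in (3.7). Both are automatic if $u^k\equiv u$ and $\lambda_k\to0$. In that case the same proof works in any smooth and uniformly convex space, which recovers [7, Remark 3.8]. Likewise, the boundedness of $\{e^k\}$ serves only to get $v^k\to Ju$. With the other hypotheses unchanged, it can be weakened to $(1-\beta_k)\|e^k\|/\alpha_k\to0$.

## 4. Applications

We close with two instances of Algorithm 1. The first applies the theorem to convex minimization. The second shows that the divergence condition cannot be removed.

**Example 4.1.** Let $E$ and $C$ be as in Theorem 3.2, and let $g:C\to\mathbb R$ be convex and lower semicontinuous. Let $T:C\to C$ be relatively nonexpansive in the sense of [13], which means exactly that $K(x)=\{Tx\}$ satisfies B6. The bifunction $f(x,y)=g(y)-g(x)$ satisfies B1–B5 with $\theta=0$. Here $y^k=Tx^k$, and $S^*$ consists of the fixed points of $T$ that minimize $g$ over $C$. If such a point exists and the parameters are as in Theorem 3.2, then $\{x^k\}$ converges strongly to the one that minimizes $\phi(\cdot,u)$.

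**Example 4.2.** Let $E=C=\mathbb R$, $f\equiv0$ and $K\equiv\mathbb R$. Then B1–B6 hold and $S^*=\mathbb R$. Take $x^0=1$, $u^k\equiv0$ and $e^k\equiv1$, so that $P_{S^*}u=0$. Algorithm 1 gives $y^k=z^k=x^k$ and

$$x^{k+1}=w^k=(1-\alpha_k)(\beta_kx^k+1-\beta_k).$$

By induction, $x^k\in[0,1]$, and hence $x^{k+1}\ge(1-\alpha_k)x^k$. If $\sum_k\alpha_k<\infty$, then

$$x^k\ge\prod_{j=0}^\infty(1-\alpha_j)>0\qquad\text{for all }k.$$

Thus the conclusion of Theorem 3.2 fails for every summable sequence $\{\alpha_k\}\subset(0,1)$, whatever $\beta_k$, $\gamma_k$ and $\lambda_k$ are. For instance, $\alpha_k=(k+2)^{-2}$ and $\beta_k=\gamma_k=\lambda_k=1$ satisfy all the hypotheses printed in [7, Theorem 3.4], but give $x^k=\frac{k+2}{2(k+1)}\to\frac12\neq P_{S^*}u$.
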